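\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{prob}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{The Value of Superposition Depth for Information Freshness: A Sharp High-SNR Law for Adaptive NOMA/OMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station sends single-slot status updates of rate $R$ to $N$ clients over Rayleigh block fading, using channel statistics and acknowledgments. Adaptive non-orthogonal multiple access (NOMA) can give a much smaller Age of Information (AoI) than serving one client per slot. We ask how much of this advantage requires superposition. Unrestricted adaptive NOMA is compared with the best policy that splits bandwidth and power freely but superposes at most $J$ layers on each sub-band. The case $J=1$ is orthogonal multiple access (OMA). Over all $N$, all weights and all mean SNRs in $[\rho,\rho^\lambda]$, the worst-case ratio of the two optimal AoIs is $(1+o(1))\Gamma_J(\lambda)$ as $\rho\to\infty$ with $R=o(\log\rho)$, uniformly in $J$ and $\lambda$. The constant $\Gamma_J(\lambda)$ is determined by an explicit delay equation. It equals $1+\ln\lambda$ for OMA, and it is $1+\frac{\ln\lambda}{2J}+O(J^{-2})$ for fixed $\lambda$. The proof rests on a second result, which holds at any SNR if the mean SNR of the weakest client supports a large number $\kappa$ of packets per slot. A convex program then gives the optimal AoI at every depth within a factor $1+O((\log\kappa/\kappa)^{1/3})$, uniformly in $N$, the weights and the distances, and its solutions yield explicit policies. Without any asymptotic assumption, OMA with bandwidth splitting is within a factor $\ln K+5/2$ of every policy that serves at most $K$ clients per slot.
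\end{abstract}

\section{Introduction}
The \textit{Age of Information} (AoI) of a receiver is the time since its newest update was generated \cite{kaul}. When a base station (BS) keeps many clients up to date, they compete for one channel, and their ages are set by the scheduler. Much of the theory of this problem assumes that one client is served in each slot \cite{kadota}.

Non-orthogonal multiple access (NOMA) lets the BS superpose several updates, which the clients separate by successive interference cancellation (SIC). Wang, Chen, Zhao, Li, Popovski and Vucetic \cite{wang} studied a fading downlink in which the BS chooses between NOMA and orthogonal multiple access (OMA) according to the current ages. They treated two clients as a Markov decision process (MDP). For more clients they proposed a greedy policy, without a guarantee on its long-run AoI. In their simulations, its advantage over OMA grows with the SNR and with the number of clients.

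That advantage has two possible sources. The OMA benchmark in \cite{wang} carries one packet per slot however good the channel is. NOMA therefore gains by carrying more packets, which a split of the band would also allow, and by superposing them, which requires SIC. This raises the question studied here: when all schemes are scheduled optimally, how much freshness is due to superposition, and what does each further layer add? We determine the worst-case answer at high SNR, including its constant, for every number of layers.

\subsection{Contributions}
Say that a policy has \emph{depth} $J$ if it may split bandwidth and power freely but superposes at most $J$ layers on each sub-band. Our results concern the fading and feedback model of \cite{wang}.
\begin{itemize}
\item We characterize the optimal AoI of the $N$-client MDP, at every depth, when many packets fit in a slot. If the weakest mean SNR supports $\kappa$ packets per slot and $\kappa$ is large, a convex program is accurate within a factor $1+O((\log\kappa/\kappa)^{1/3})$ (Theorem \ref{T1}). The error does not depend on $N$, the weights or the other SNRs. This covers short packets at any SNR, and a fixed rate at high SNR.
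\item For mean SNRs in $[\rho,\rho^\lambda]$, with $\rho\to\infty$ and $\kappa\to\infty$, the worst-case AoI loss of depth $J$ is asymptotic to an explicit constant $\Gamma_J(\lambda)$ (Theorem \ref{T3}). Equal weights suffice to approach it. In particular, the largest gain of NOMA over optimized OMA in this limit is $1+\ln\lambda$, which is doubly logarithmic in the largest SNR.
\item We give upper bounds away from high SNR. For large $\kappa$, a number of layers independent of $N$ and $\kappa$ gives nearly optimal AoI (Theorem \ref{T2} and Corollary \ref{C1}). For every SNR and rate, serving $K$ clients at once improves on optimized OMA by at most a factor $\ln K+5/2$ (Theorem \ref{T4}).
\end{itemize}

A comparison of rate regions does not by itself give the sharp AoI ratio. Packets cannot straddle slots, and the next action depends on the current acknowledgments, so a policy cannot simply be slowed down by a non-integer factor $T$. Keeping each transmission with probability $1/T$ can multiply the AoI by nearly $2T-1$. We instead decouple the clients and slow each one down on its own clock.

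\subsection{Related Work}
The AoI of NOMA and OMA was compared for two users in \cite{maatouk} and for specific protocols in \cite{ding}. The uplink study \cite{qiao} lets OMA divide a slot, as we do, and compares optimized policies numerically. For version age with instantaneous channel knowledge, \cite{karev} gives a NOMA policy within a factor two of the optimum. Rate comparisons of the two access methods appear in \cite{chen,erez}. We know of no earlier sharp worst-case comparison of the optimal AoIs, for OMA or for any larger depth.

Several of our tools have known origins. Describing a layered transmission by its decodable rate at each SNR is the broadcast approach \cite{shamai}, and our power formula extends the change of variables used in \cite{wang}. Relaxing a per-slot constraint to its average is due to Whittle \cite{whittle}. It leads to asymptotically optimal AoI policies for orthogonal channels in \cite{tang}. Following independent virtual copies of a relaxed solution is the idea of \cite{hong}. The bound of age by throughput is from \cite{kadota}. For $J=1$, the game that defines $\Gamma_J$ is the random posted-price problem, whose ratio $1+\ln\lambda$ is known \cite{eren}. For larger $J$ it resembles online bidding \cite{chrobak}, and our strategy uses systematic sampling \cite{madow}. The harmonic band shares in Theorem \ref{T4} are in the spirit of priority encoding \cite{pet}.

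\subsection{Organization}
Section II describes the model. Section III gives the convex program and the policy built from it. Section IV compares different depths. Section V evaluates the resulting constants, and Section VI concludes. The appendices contain the proofs.

\section{System Model}
A BS serves $N$ clients in slots $t=1,2,\dots$. In slot $t$, client $i$ has SNR $\gamma_i(t)$ over the whole band. These variables are independent across clients and slots, and $\gamma_i(t)$ is exponential with mean $\rho_i>0$. The mean accounts for the transmit power and the path loss. The BS knows only the means, whose extremes we denote by $\rho_{\min}$ and $\rho_{\max}$. Each client knows its own channel.

At the start of a slot the BS may generate a fresh packet for any client. A packet contains $c=R\ln2$ nats per channel use of the whole slot and is sent within that slot. A successful client returns an immediate, error-free acknowledgment (ACK). The ages start at $\Delta_i(1)=1$. After a success $\Delta_i(t+1)=1$, and otherwise $\Delta_i(t+1)=\Delta_i(t)+1$. For positive weights with $\sum_iw_i=1$, the AoI of a policy $\pi$ is
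\begin{equation}
\bar\Delta(\pi)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{i=1}^Nw_i\,\E\Delta_i(t).
\end{equation}
Policies may be randomized and may depend on the whole history of ACKs.

Consider a sub-band that carries layers of rates $r_1,\dots,r_J$, in nats per channel use of that sub-band, decoded in this order by SIC. Let $I_j$ be the total power density of layers $j,\dots,J$, with $I_{J+1}=0$. Density one corresponds to spreading the full power evenly over the band. As in \cite{wang}, decoding succeeds exactly when the rate does not exceed $\ln(1+\mathrm{SINR})$. After the earlier layers are removed, layer $j$ is thus decodable at SNR $\theta$ exactly when
\[
I_j\ge e^{r_j}I_{j+1}+(e^{r_j}-1)/\theta .
\]
The \emph{threshold} $\theta_j$ is the least SNR at which layers $1,\dots,j$ are all decoded. The \emph{profile} of the sub-band is $f(\theta)=\sum_jr_j\one\{\theta_j\le\theta\}$, a nondecreasing function with at most $J$ steps. Put $\bar r_j=r_1+\dots+r_j$ and $\bar r_0=0$. By the recursion above, the least power density that gives this profile is
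\begin{equation}\label{power}
\sum_j\frac{e^{\bar r_j}-e^{\bar r_{j-1}}}{\theta_j}=\int_0^\infty\frac{e^{f(\theta)}-1}{\theta^2}\,d\theta=:\Pi(f).
\end{equation}

A transmission of \emph{depth} $J$ divides the band into finitely many fractions $b_l$, with profiles $f_l$ of at most $J$ steps, such that
\begin{equation}\label{budget}
\sum_lb_l=1,\qquad\sum_lb_l\,\Pi(f_l)\le1.
\end{equation}
The bits of the packets may be distributed among the layers in any way. By subdividing the sub-bands, one can always arrange that each layer has a single addressee. Depth one is therefore OMA with adaptive bandwidth and power, and depth two is user pairing. Depth $\infty$ means that the number of layers is not limited.

\begin{prob}\label{P1}
For $J\in\{1,2,\dots,\infty\}$, find $\Delta_J^*=\inf_\pi\bar\Delta(\pi)$ over all policies of depth $J$.
\end{prob}

The threshold of a packet is the largest threshold of a layer carrying its bits. From now on, $\theta_i$ denotes the threshold of client $i$'s packet, with $\theta_i=\infty$ if the client is not served. The client succeeds with probability $e^{-\theta_i/\rho_i}$. For finite $\theta$, let $n(\theta)=|\{i:\theta_i\le\theta\}|$.

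Among the nondecreasing functions $D:[0,\infty)\to[0,\infty)$, let $\C_J$ contain those with $D\le\sum_lb_lf_l$ for some transmission of finite depth $J$. Let $\C_\infty$ contain those with $\Pi(D)\le1$.

\begin{lemma}\label{L1}
Let $J\in\{1,2,\dots,\infty\}$.
\begin{itemize}
\item[(a)] $\C_J$ is convex and $\C_1\subseteq\C_J\subseteq\C_\infty$. Every nondecreasing $D\ge0$ with $\Pi(D)<\infty$ satisfies $D(\theta)\le\ln(1+\Pi(D)\theta)$.
\item[(b)] Every transmission of depth $J$ has $cn\in\C_J$. Conversely, if requested thresholds satisfy $cn\in\C_J$, some transmission of depth $J$ gives each packet at most its requested threshold. For $J=\infty$, they are met exactly on the undivided band with one packet per layer.
\item[(c)] If $D$ is a uniformly bounded random element of $\C_J$ and $\epsilon>0$, then $\E D\le F+\epsilon$ for some $F\in\C_J$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{A1}.\end{proof}

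By part (b), depth $\infty$ is the multi-client adaptive NOMA/OMA scheme of \cite{wang}, with the decoding order also left to the BS.

\section{A Convex Program and Near-Optimal Policies}
The state space of Problem \ref{P1} grows exponentially with $N$, and the power allocation within a slot is nonconvex. However, the power \eqref{power} is convex in the counting function $n$. This section uses that fact to decouple the clients.

\subsection{Convex Formulation}
\begin{definition}
A \emph{plan} $y$ consists of finite measures $y_{i,a}$ on $[0,\infty]$, one for each client $i$ and age $a\ge1$, whose total masses $|y_{i,a}|$ satisfy
\begin{equation}\label{flow}
\sum_a|y_{i,a}|=1,\qquad|y_{i,a+1}|=\int\big(1-e^{-\theta/\rho_i}\big)\,dy_{i,a}(\theta).
\end{equation}
Its cost is $A(y)=\sum_iw_iA_i$, where $A_i=\sum_aa|y_{i,a}|$. Its load is $m_y(\theta)=\sum_{i,a}y_{i,a}([0,\theta])$ for finite $\theta$.
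\end{definition}

A plan describes, for each client, a stationary Markov chain that draws its threshold from $y_{i,a}/|y_{i,a}|$ at age $a$. Summing \eqref{flow} shows that the delivery rate of the chain is
\begin{equation}\label{rate}
\phi_i:=|y_{i,1}|=\sum_a\int e^{-\theta/\rho_i}\,dy_{i,a}(\theta).
\end{equation}
No age has probability above $\phi_i$. The age minus an independent uniform variable on $[0,1]$ is therefore nonnegative with density at most $\phi_i$, which gives
\begin{equation}\label{age}
A_i\ge\frac1{2\phi_i}.
\end{equation}

\begin{prob}\label{P2}
Find $V_J=\inf A(y)$ over all plans with $c\,m_y\le F+c$ for some $F\in\C_J$.
\end{prob}

The added term $c$ grants one free packet per slot and absorbs boundary effects. The objective and \eqref{flow} are linear, and the one constraint that couples the clients is convex. For $J=\infty$ it reads
\[
\int_0^\infty\big(2^{R(m_y(\theta)-1)^+}-1\big)\,\theta^{-2}\,d\theta\le1.
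\]

\subsection{Near-Optimal Policy}
Define
\begin{equation}
\kappa=\ln(1+\rho_{\min})/c,
\end{equation}
the number of packets per slot that a channel of SNR $\rho_{\min}$ can carry. Call $\delta$ \emph{admissible} if
\begin{equation}\label{adm}
0<\delta\le1/20\quad\text{and}\quad\delta^3\kappa\ge6\ln(1/\delta).
\end{equation}
For all large $\kappa$, the choice $\delta=(2\ln\kappa/\kappa)^{1/3}$ is admissible.

The policy works in rounds. The BS runs the chain of each client on a separate slowed clock and collects the thresholds requested in the round. These almost always fit in one slot. When they do not, the round is extended until all are sent. Since no request is refused, the chains remain exactly independent, and no assumption on their mixing is needed.

\begin{lemma}\label{L2}
Let $\delta$ be admissible, $T\ge1$ and $F\in\C_J$. Suppose that a plan satisfies $c\,m_y(\theta)\le T(F(\theta)+c)$ for all $\theta\ge\delta\rho_{\min}$. Then some policy of depth $J$ has AoI at most $(1+5\delta)\,T\,A(y)$.
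\end{lemma}
\begin{proof}See Appendix \ref{A2}, which specifies the policy in full.\end{proof}

\begin{theorem}\label{T1}
For every network and every $J\in\{1,2,\dots,\infty\}$, we have $V_J\le\Delta^*_J$. If $\delta$ is admissible, then also $\Delta_J^*\le(1+5\delta)V_J$.
\end{theorem}
\begin{proof}See Appendix \ref{A3}.\end{proof}

\section{The Value of Superposition Depth}
\subsection{Merging Layers}
Take a profile with many steps and keep only $J$ of its levels, rounding each value down to a kept level or to zero. This cannot increase the power, but it loses rate. Keeping different levels on different sub-bands spreads the loss. We now find the best way to do so.

For a finite set $S$, let $\lfloor v\rfloor_S$ be its largest element not exceeding $v$, or zero if there is none. For $T\ge1$, let $x_T$ vanish on $(-\infty,0)$ and satisfy
\begin{equation}\label{dde}
x_T(u)=\max\Big\{1,\;T\int_{u-1}^ux_T(v)\,dv\Big\},\qquad u\ge0.
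\end{equation}
Explicitly, $x_T(u)=\max\{1,e^{Tu-1}\}$ on $[0,1]$, and $x_T'(u)=T(x_T(u)-x_T(u-1))$ for $u>1$.

\begin{lemma}\label{L3}
Let $J$ be finite and $\lambda\ge1$.
\begin{itemize}
\item[(a)] There is a unique $T\ge1$ with $x_T(J)=\lambda$. Denote it by $\Gamma_J(\lambda)$. The function $\Gamma_J$ is increasing, and $\Gamma_J(a\lambda)\le a\Gamma_J(\lambda)$ for $a\ge1$.
\item[(b)] A random set $S\subseteq[1,\lambda]$ with $|S|\le J$ and
\begin{equation}\label{cover}
T\,\E\lfloor v\rfloor_S\ge v\quad\text{for all }v\in[1,\lambda]
\end{equation}
exists if and only if $T\ge\Gamma_J(\lambda)$.
\item[(c)] $\Gamma_1(\lambda)=1+\ln\lambda$. For $J\ge2$, with $\psi(s)=s/(1-e^{-s})$ and $\psi(0)=1$,
\[
1+\frac{\ln\lambda}{2J}\le\psi\Big(\frac{\ln\lambda}{J}\Big)\le\Gamma_J(\lambda)\le\psi\Big(\frac{\ln\lambda}{J-1}\Big)\le1+\frac{\ln\lambda}{J-1}.
\]
In particular, $\Gamma_J(\lambda)=1+\frac{\ln\lambda}{2J}+O(J^{-2})$ for fixed $\lambda$.
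\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{A4}.\end{proof}

\begin{lemma}\label{L4}
If all nonzero values of $D\in\C_\infty$ lie in $[D_0,\lambda D_0]$, where $D_0>0$, then $D/T\in\C_J$ for every $T>\Gamma_J(\lambda)$.
\end{lemma}
\begin{proof}See Appendix \ref{A5}.\end{proof}

\subsection{An Upper Bound at Any SNR for Large $\kappa$}
We measure the near--far spread of a network by $\Lambda$, and enlarge it to $\Lambda_\delta$ to allow for fading:
\begin{equation}\label{spread}
\Lambda=\frac{\ln(1+\rho_{\max})}{\ln(1+\rho_{\min})},\qquad
\Lambda_\delta=\frac{\ln(1+B\rho_{\max})}{\ln(1+\delta^2\rho_{\min})},\qquad B=2\ln\frac{\Lambda}{\delta^3}.
\end{equation}

\begin{theorem}\label{T2}
For every network, every finite $J$ and every admissible $\delta$,
\[
\Delta_J^*\le(1+9\delta)\,\Gamma_J(\Lambda_\delta)\,\Delta_\infty^*.
\]
\end{theorem}
\begin{proof}See Appendix \ref{A5}.\end{proof}

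\begin{corollary}\label{C1}
If $\delta$ is admissible, then $\Delta_J^*\le(1+11\delta)\Delta_\infty^*$ for some $J=O(\delta^{-1}\ln(\Lambda/\delta))$, with an absolute implied constant.
\end{corollary}
\begin{proof}
Take $J=1+\lceil\delta^{-1}\ln\Lambda_\delta\rceil$, so that $\Gamma_J(\Lambda_\delta)\le1+\delta$ by Lemma \ref{L3}(c). Concavity of the logarithm gives $\Lambda_\delta\le B\Lambda/\delta^2$.
\end{proof}

\subsection{The Sharp Law at High SNR}
For $\rho>1$, let $G_J(\rho,\lambda,c)$ be the supremum of $\Delta_J^*/\Delta_\infty^*$ over all $N$, all weights and all mean SNRs in $[\rho,\rho^\lambda]$. The following is our main result.

\begin{theorem}\label{T3}
For every $\epsilon>0$ there is an $M$ with the following property. If $\rho\ge M$ and $\ln\rho\ge Mc$, then for all finite $J\ge1$ and all $\lambda\ge1$,
\begin{equation}
(1-\epsilon)\,\Gamma_J(\lambda)\le G_J(\rho,\lambda,c)\le(1+\epsilon)\,\Gamma_J(\lambda).
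\end{equation}
The lower bound is met by a network with equal weights.
\end{theorem}
\begin{proof}See Appendix \ref{A6}.\end{proof}

The NOMA policy in the lower bound decodes farther clients first. Restricting NOMA to this order can only increase its optimal AoI. Theorem \ref{T3} therefore also holds when $\Delta_\infty^*$ is replaced by the optimum over the distance-ordered transmissions of \cite{wang}, with ties broken arbitrarily.

\subsection{Bounds Without Asymptotic Assumptions}
\begin{theorem}\label{T4}
Consider any network and rate, and any policy $\pi$ that serves at most $K$ clients per slot.
\begin{itemize}
\item[(a)] If the packet size is reduced to $c/T$ with $T>\Gamma_J(K)$, every transmission of $\pi$ can be replaced by one of depth $J$ in which no client has a larger threshold.
\item[(b)] With the packet size unchanged, $\Delta_1^*\le(\ln K+5/2)\,\bar\Delta(\pi)$. In particular, $\Delta_1^*\le(\ln N+5/2)\Delta_\infty^*$.
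\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{A7}.\end{proof}

\section{Numerical Results and Discussions}
Integrating \eqref{dde} one unit interval at a time gives $x_T(1)=e^{T-1}$ and
\begin{align*}
x_T(2)&=e^{T-1}\big(e^T+2-e-T\big),\\
x_T(3)&=x_T(2)+e^{3T-1}-e^{2T}-(2T-1)e^{2T-1}+Te^T+\tfrac12(T-1)^2e^{T-1}.
\end{align*}
Table \ref{tab} lists the roots of $x_T(J)=\lambda$. These are values of the limiting constant, not simulations at finite SNR. The parameter $\lambda$ is the ratio of the two ends of the SNR range, both expressed in decibels.

\begin{table}[ht]
\centering
\caption{Limiting worst-case AoI ratio $\Gamma_J(\lambda)$}\label{tab}
\begin{tabular}{l|ccccc}
 & $\lambda=1.5$ & $\lambda=2$ & $\lambda=3$ & $\lambda=4$ & $\lambda=10$\\\hline
$J=1$ (OMA) & 1.41 & 1.69 & 2.10 & 2.39 & 3.30\\
$J=2$ (pairing) & 1.15 & 1.26 & 1.41 & 1.53 & 1.90\\
$J=3$ & 1.09 & 1.15 & 1.24 & 1.31 & 1.53
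\end{tabular}
\end{table}

In every column, pairing removes more than half of the worst-case excess of OMA. Later layers help more slowly. By Lemma \ref{L3}(c), a limiting worst-case ratio of $1+\epsilon$ requires at least $\ln\lambda/(2\epsilon)$ layers, and this count is asymptotically sufficient as $\epsilon\to0$ with $\lambda>1$ fixed.

The case $\lambda=1$ separates the two sources of gain mentioned in the introduction. Take many equally weighted clients at the same high SNR, with $\kappa$ large. Sending one packet per slot gives an AoI of at least $N/2$ \cite{kadota}, while the NOMA policy of Appendix \ref{A6} gives about $N/(2\kappa)$. Since $\Gamma_1(1)=1$, splitting the band recovers this entire gain to first order. In this limit, superposition helps only through the near--far spread.

\section{Conclusions}
We compared age-optimal policies of different superposition depths on a Rayleigh downlink with statistical channel knowledge. When many packets fit in a slot, a convex program determines the optimal AoI up to a vanishing relative error, for any number of clients. If the SNR is also high, the worst-case loss of depth $J$ is $\Gamma_J(\lambda)$, and the loss of optimized OMA is $1+\ln\lambda$.

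Theorems \ref{T1}--\ref{T3} are asymptotic in character, since \eqref{adm} requires a very large $\kappa$. We have not optimized their error terms, and we make no claim about the time needed to solve Problem \ref{P2}. The exact worst-case ratio at finite SNR remains open. The model also ignores finite-blocklength losses and signaling overhead.

\appendices
\section{Proof of Lemma \ref{L1}}\label{A1}
(a) For finite $J$, a convex combination is realized by sharing the band in the given proportions. The functional $\Pi$ is convex and monotone, so $\C_\infty$ is convex, and it contains $\C_J$ by \eqref{budget}. Restricting the integral in \eqref{power} to $[\theta,\infty)$ gives $\Pi(D)\ge(e^{D(\theta)}-1)/\theta$.

(b) All bits of the $n(\theta)$ packets with threshold at most $\theta$ lie in layers with threshold at most $\theta$. Hence $cn\le\sum_lb_lf_l$. Conversely, given this inequality, sort both packets and layers by threshold and fill the layers in order. No packet exceeds its requested threshold. For $J=\infty$, the function $cn$ is itself the profile of an undivided band with layers of rate $c$, and its power is $\Pi(cn)\le1$.

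(c) Partition $[0,\infty)$ into finitely many intervals $I$, possibly single points, on each of which $\E D$ varies by at most $\epsilon/2$. Since $D$ is monotone and bounded, $\E\inf_ID=\inf_I\E D$. Apply the law of large numbers to the finitely many variables $\inf_ID$. With positive probability, the average $F$ of sufficiently many independent copies of $D$ satisfies $F\ge\inf_I\E D-\epsilon/2$ on every $I$. This average belongs to $\C_J$ by convexity.

\section{Proof of Lemma \ref{L2}}\label{A2}
We may assume $A(y)<\infty$. Put
\[
h=\delta\rho_{\min},\qquad\nu=\lfloor\delta^2\kappa\rfloor,\qquad T'=T\,\frac{1+\delta}{1-\delta}.
\]
The profile $\ln(1+h)\one\{\theta\ge h\}$ belongs to $\C_1$, and $\ln(1+h)\ge\delta\kappa c$ by concavity. Mix this profile with $F$ in proportions $\delta$ and $1-\delta$. By Lemma \ref{L1}, requests with thresholds at least $h$ fit in one slot whenever
\begin{equation}\label{fit}
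n(\theta)\le(1-\delta)F(\theta)/c+\nu\quad\text{for all }\theta\ge h.
\end{equation}

\emph{Step 1: The policy.} Each client has a virtual age, initially distributed as $(|y_{i,a}|)_a$, and a phase $U_i$ uniform on $[0,1)$. All these variables are independent. Client $i$ \emph{ticks} in round $s$ if $\lfloor U_i+s/T'\rfloor>\lfloor U_i+(s-1)/T'\rfloor$. Its virtual age changes only at ticks. At a tick with virtual age $a$, draw $\theta$ from $y_{i,a}/|y_{i,a}|$. If $\theta<\infty$, request the threshold $\max\{\theta,h\}$.

Let $n$ count the requests of round $s$, and set
\[
X_s=\sup_{\theta\ge h}\big(n(\theta)-(1-\delta)F(\theta)/c\big)^+,\qquad L_s=\max\{1,\lceil X_s/\nu\rceil\}.
\]
The round occupies $L_s$ slots, all scheduled at its start. The $(L_s-1)\nu$ requests with the lowest thresholds, or all requests if there are fewer, are sent in $L_s-1$ slots with at most $\nu$ in each. The others have counting function $(n-(L_s-1)\nu)^+$ and are sent in the last slot. Every slot satisfies \eqref{fit}. Each packet is generated in the slot in which it is sent.

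For a request drawn as $\theta$, put $q=e^{-\theta/\rho_i}$. The BS knows the actual success probability $q'$, and $q'\ge e^{-h/\rho_i}q\ge(1-\delta)q$. It \emph{accepts} an ACK with probability $(1-\delta)q/q'$. It declares a \emph{virtual success} if an ACK is accepted, and otherwise does so with probability $\delta q/(1-(1-\delta)q)$. A virtual success resets the virtual age to one. Any other tick increases it by one.

Given the past and the requests of the round, the outcomes are independent across clients. An accepted success has probability $(1-\delta)q$, and a virtual success that is not accepted has probability $\delta q$. These depend only on the client's own draw. The client processes, indexed by rounds, are therefore independent. Along its ticks, each is the stationary chain of the plan, with every virtual success accepted independently with probability $1-\delta$. For the analysis, extend these processes stationarily to rounds $s\le0$.

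\emph{Step 2: Age in rounds.} Counted in ticks, the virtual successes form a stationary renewal process with mean cycle length $1/\phi_i\le2A_i$, by \eqref{age}. Suppose that the last accepted success before round $s$ occurred at the $\beta$-th most recent tick. Then $\beta$ is the virtual age plus the lengths of an independent geometric number of earlier cycles. That number has mean $\delta/(1-\delta)$, so
\[
\E\beta\le A_i(1+\delta)/(1-\delta).
\]
By stationarity, $\beta$ is independent of $U_i$. Let $\omega$ be the fractional part of $U_i+(s-1)/T'$, which is uniform. Almost surely, the accepted success lies $Z_i(s)=\lceil T'(\beta-1+\omega)\rceil$ rounds back. The integral of $\lceil x\rceil-x$ over an interval of length $T'\ge1$ is at most $\frac12+(T'-1)\le T'^2/2$. Hence $\E[Z_i(s)\mid\beta]\le T'(\beta-\frac12)+T'/2=T'\beta$, and
\begin{equation}\label{rounds}
\E Z_i(s)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2TA_i.
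\end{equation}

\emph{Step 3: Length of a round.} For $\theta\ge h$, the mean of $n(\theta)$ is $\bar m(\theta)=m_y(\theta)/T'$. The hypothesis gives
\begin{equation}\label{mean}
(1+\delta)\bar m\le(1-\delta)F/c+1.
\end{equation}
Let $v\ge0$ be an integer. Suppose that $n(\theta)>(1+\delta)\bar m(\theta)+v$ for some $\theta\ge h$. Then for some integer $k\ge1$, at least $v+k$ requests lie in the initial segment $\{\theta\ge h:(1+\delta)\bar m(\theta)<k\}$. The number $Y$ of requests in this segment is a sum of independent indicators with mean at most $k/(1+\delta)$. Thus $\E(1+\delta)^Y\le e^{\delta k/(1+\delta)}$. Since $\ln(1+\delta)-\delta/(1+\delta)\ge\delta^2/8$, Markov's inequality and a union bound give
\begin{equation}\label{tail}
\PP\big(\exists\,\theta\ge h:\ n(\theta)>(1+\delta)\bar m(\theta)+v\big)\le(1+\delta)^{-v}\sum_{k\ge1}e^{-k\delta^2/8}\le\frac{8}{\delta^2}(1+\delta)^{-v}.
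\end{equation}

Fix a client $i$. Define $X_s'$ as $X_s$ but without its request, and put $L_s'=\lceil(X_s'+1)/\nu\rceil$. Then $L_s'\ge L_s$, and the whole sequence $(L_s')$ is independent of client $i$. By \eqref{adm}, $(1+\delta)^{-\nu}\le\delta^5$. Using \eqref{mean} and \eqref{tail} with $v=\ell\nu-2$, we get $\PP(L_s'>\ell)\le9\delta^{5\ell-2}$ for every integer $\ell\ge1$. Consequently
\begin{equation}\label{moment}
\E(L_s')^2\le1+9\sum_{\ell\ge1}(2\ell+1)\delta^{5\ell-2}\le1+\delta/10.
\end{equation}

\emph{Step 4: Age in slots.} An accepted success in a round $r\ge1$ is a real delivery. The sum of $\Delta_i(t)$ over the slots of round $s$ is therefore at most
\[
L_s'\sum_{r=s-Z_i(s)}^{s-1}L_r'+\frac{L_s'(L_s'-1)}2.
\]
This also holds if $s-Z_i(s)\le0$, because $\Delta_i(1)=1$. Condition on $Z_i(s)$, and apply the Cauchy--Schwarz inequality and \eqref{moment}. The expectation of the display is at most $(1+\delta/10)\E Z_i(s)+\delta/20\le(1+\delta/5)\E Z_i(s)$. The first $H$ slots lie within the first $H$ rounds. By \eqref{rounds}, the AoI is at most
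\[
\Big(1+\frac\delta5\Big)\Big(\frac{1+\delta}{1-\delta}\Big)^2TA(y)\le(1+5\delta)\,TA(y).
\]

\section{Proof of Theorem \ref{T1}}\label{A3}
Take a policy of depth $J$ and a horizon $H\ge2N$. Let $\theta_i(t)$ be its thresholds for $t<H$, and set $\theta_i(H)=0$. Define
\[
y_{i,a}(\cdot)=\frac1H\sum_{t=1}^H\PP\big(\Delta_i(t)=a,\ \theta_i(t)\in\cdot\big).
\]
The fading in a slot is independent of the current age and action. Hence, for $t<H$,
\[
\PP(\Delta_i(t+1)=a+1)=\E\big[\one\{\Delta_i(t)=a\}(1-e^{-\theta_i(t)/\rho_i})\big].
\]
The right side vanishes at $t=H$, and $\PP(\Delta_i(1)=a+1)=0$. Summing over $t$ proves \eqref{flow}.

Let $n$ be the counting function of the original policy in a uniformly chosen slot of $\{1,\dots,H\}$. Then $c\,m_y\le\E[cn]+cN/H$. By Lemma \ref{L1}(b) and (c), this is at most $F+c$ for some $F\in\C_J$. So $y$ is feasible for Problem \ref{P2}, and $A(y)$ is the policy's average weighted age up to time $H$. Letting $H\to\infty$ proves $V_J\le\Delta_J^*$. The other inequality is Lemma \ref{L2} with $T=1$.

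\section{Proof of Lemma \ref{L3}}\label{A4}
Construct $x=x_T$ from the explicit formula on $[0,1]$ and the delay differential equation, one unit interval at a time. It is continuous in $u\ge0$ and in $T$. Suppose that it is nondecreasing up to an integer $k\ge1$. On $[k,k+1]$ we have $x'(u)\ge T(x(u)-x(k))$. Thus $x(u)\ge x(k)\ge x(u-1)$ and $x'(u)\ge0$. So $x$ is nondecreasing. It equals $T\int_{u-1}^ux$ for all $u\ge1/T$ and solves \eqref{dde}.

We use the following comparison principle. Let $z$ be bounded and measurable on $(-\infty,u_0)$ and zero for $u<0$. If $z(u)\le\max\{1,T\int_{u-1}^uz\}$ on $[0,u_0)$, then $(z-x)^+(u)\le T\int_0^u(z-x)^+$. Gronwall's inequality gives $z\le x$ on $[0,u_0)$.

(a) For $T'\ge T$, comparison gives $x_{T'}\ge x_T$. Hence
\[
x_{T'}(J)=T'\int_{J-1}^Jx_{T'}\ge\frac{T'}{T}\,x_T(J).
\]
Together with continuity and $x_1(J)=1$, this proves all the claims.

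(b) For existence, let $T=\Gamma_J(\lambda)$, let $U$ be uniform on $[0,1)$, and take
\[
S=\{x(U),x(U+1),\dots,x(U+J-1)\}\subseteq[1,\lambda].
\]
Given $v\in[1,\lambda]$, choose $u\in[1/T,J]$ with $x(u)=v$. The unique point $u'$ of $U+\mathbb Z$ in $(u-1,u]$ is uniform on that interval. If $u'\ge0$, then almost surely $x(u')\in S$ and $x(u')\le v$. If $u'<0$, then $x(u')=0$. Therefore $\E\lfloor v\rfloor_S\ge\int_{u-1}^ux=v/T$.

Conversely, suppose that $S$ satisfies \eqref{cover}. Taking $v=1$ shows $T\ge1$. Put $g(v)=\E|S\cap[0,v]|$ and $u_0=g(\lambda)\le J$. Define $z(u)=\inf\{v:g(v)>u\}$ on $[0,u_0)$ and $z(u)=0$ for $u<0$. Both $z$ and $W(u)=\int_{u-1}^uz$ are nondecreasing. For $v\in[1,\lambda]$,
\[
\E\lfloor v\rfloor_S=\int_0^v\PP\big(S\cap(t,v]\ne\emptyset\big)\,dt\le\int_0^v\min\{1,g(v)-g(t)\}\,dt=W(g(v)).
\]
The last equality holds because $\{u\in(g(v)-1,g(v)):z(u)>t\}$ has length $\min\{1,g(v)-g(t)\}$ for $0\le t<v$, and is empty for $t\ge v$. Thus
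\begin{equation}\label{quantile}
v\le T\,W(g(v))\quad\text{for all }v\in[1,\lambda].
\end{equation}
If $1\le v<z(u)$, then $g(v)\le u$, so $v\le TW(u)$. It follows that $z(u)\le\max\{1,TW(u)\}$, and comparison gives $z\le x_T$. Now \eqref{quantile} at $v=\lambda$ yields $\lambda\le TW(u_0)\le x_T(u_0)\le x_T(J)$. Hence $T\ge\Gamma_J(\lambda)$.

(c) The formula for $\Gamma_1$ follows from $x_T(1)=e^{T-1}$. The function $\psi$ is increasing, with $1+s/2\le\psi(s)\le1+s$ and $\psi(s)=1+s/2+O(s^2)$. Write $T=\Gamma_J(\lambda)=\psi(s)$. Every multiple of $e^{su}$ solves $z(u)=T\int_{u-1}^uz$. Since $T-1\le s$, we have $e^{s(u-1)}\le x_T(u)\le e^{su}$ on $[0,1]$. The Gronwall argument above, started at $u=1$, extends both inequalities to all $u\ge1$. At $u=J$ they give $s(J-1)\le\ln\lambda\le sJ$, as required.

\section{Proofs of Lemma \ref{L4} and Theorem \ref{T2}}\label{A5}
For Lemma \ref{L4}, take $S$ satisfying \eqref{cover} with factor $\Gamma=\Gamma_J(\lambda)$, and put $D_S=D_0\lfloor D/D_0\rfloor_S$. This function is nondecreasing, has at most $J$ nonzero values, and lies below $D$. Its right-continuous version is a profile of power at most one, so $D_S\in\C_J$. Also $\E D_S\ge D/\Gamma$. Apply Lemma \ref{L1}(c) with $\epsilon=D_0(1/\Gamma-1/T)$. It gives $F\in\C_J$ with $F\ge D/\Gamma-\epsilon$, which is at least $D/T$ wherever $D>0$. Hence $D/T\in\C_J$.

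For Theorem \ref{T2}, take a plan with $c\,m_y\le F+c$ and $F\in\C_\infty$. By Lemma \ref{L1}(a), $F(\theta)\le\ln(1+\theta)$. Put
\[
h=\delta\rho_{\min},\qquad\theta^*=B\rho_{\max},\qquad D_0=\ln(1+\delta^2\rho_{\min})\ge\delta^2\kappa c.
\]

We first remove the large thresholds. Of the mass of $y_{i,a}$ at each $\theta\in(\theta^*,\infty)$, move a fraction $e^{-\theta/\rho_i}$ to $0$ and the rest to $\infty$. This preserves \eqref{flow} and the cost. Call the new plan $y'$. With $\gamma$ exponential of mean $\rho_{\max}$, the total mass $p$ moved to zero is at most $\E[m_y(\gamma)\one\{\gamma>\theta^*\}]$. Memorylessness and concavity give
\[
cp\le e^{-B}\big(c+\ln(1+(B+1)\rho_{\max})\big)\le c+(B+1)e^{-B}\Lambda\kappa c\le c+\delta^3\kappa c.
\]
The last step uses $e^{-B/2}=\delta^3/\Lambda$ and $(B+1)e^{-B/2}\le1$. By \eqref{adm}, $2c\le\delta^3\kappa c\le\delta D_0$. Therefore $c\,m_{y'}\le(1+2\delta)D$ on $[h,\infty)$, where
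\[
D(\theta)=\max\{F(\min\{\theta,\theta^*\}),\,D_0\}\,\one\{\theta\ge h\}.
\]

We have $\Pi(D)\le\Pi(F)+(e^{D_0}-1)/h\le1+\delta$. By convexity, $D/(1+\delta)\in\C_\infty$. The nonzero values of $D$ lie in $[D_0,\Lambda_\delta D_0]$. For any $T>\Gamma_J(\Lambda_\delta)$, Lemma \ref{L4} gives $D/((1+\delta)T)\in\C_J$. Lemma \ref{L2}, applied to $y'$ with factor $(1+2\delta)(1+\delta)T$, now yields
\[
\Delta_J^*\le(1+5\delta)(1+2\delta)(1+\delta)\,TA(y)\le(1+9\delta)\,TA(y).
\]
Take the infimum over $T$ and $y$, and use $V_\infty\le\Delta_\infty^*$.

\section{Proof of Theorem \ref{T3}}\label{A6}
Fix $\delta\in(0,1/20]$. Every network under consideration has $\kappa\ge M$, so $\delta$ is admissible when $M$ is large. All requirements on $M$ below depend only on $\delta$.

\emph{Step 1: Upper bound.} Since $1+\rho^\lambda\le(1+\rho)^\lambda$, we have $\Lambda\le\lambda$. Put $L=\ln(1+\rho_{\min})$. Using $\ln B\le B\le\Lambda(2+6\ln(1/\delta))$ in \eqref{spread}, we get
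\[
\Lambda_\delta\le\frac{\Lambda L+\ln B}{L-2\ln(1/\delta)}\le\lambda\,\frac{L+2+6\ln(1/\delta)}{L-2\ln(1/\delta)}\le(1+\delta)\lambda
\]
for large $M$. Theorem \ref{T2} and Lemma \ref{L3}(a) give $G_J\le(1+9\delta)(1+\delta)\Gamma_J(\lambda)$.

\emph{Step 2: The extremal network.} Consider the finite grid of points $v_k=(1+\delta)^{k-1}\le\lambda$, $k\ge1$. In a zero-sum game, the maximizer picks a set $S$ of at most $J$ grid points, the minimizer picks $k$, and the payoff is $\lfloor v_k\rfloor_S/v_k$. Let $\sigma>0$ be the value. An optimal random $S$ satisfies \eqref{cover} with $T=(1+\delta)/\sigma$. By Lemma \ref{L3}(b),
\begin{equation}\label{value}
\sigma\le(1+\delta)/\Gamma_J(\lambda).
\end{equation}
The minimax theorem gives a probability vector $\alpha$ such that
\begin{equation}\label{dual}
\sum_k\frac{\alpha_k}{v_k}\lfloor v_k\rfloor_S\le\sigma\quad\text{for every set $S$ of at most $J$ grid points}.
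\end{equation}
Put $\mu_k=\sum_{j\ge k}\alpha_j/v_j$ and $d_k=v_k-v_{k-1}$, with $v_0=0$. Then $\sum_kd_k\mu_k=1$. Taking $S=\{1\}$ in \eqref{dual} shows $\mu_1\le\sigma$.

Let $Q$ be large. Class $k$ consists of $N_k=\lceil Qd_k\sqrt{\mu_k}\rceil$ clients of mean SNR $\rho^{v_k}$, and is empty if $\mu_k=0$. All $N=\sum_kN_k$ clients have weight $1/N$. Write $k(i)$ for the class of client $i$.

\emph{Step 3: Depth $J$.} Let $y$ be feasible for Problem \ref{P2}, so that $c\,m_y\le\sum_lb_lf_l+c$ with \eqref{budget}. Let $\xi$ be exponential with mean one. By \eqref{rate},
\begin{equation}\label{prefix}
\sum_{i:\,k(i)\le k}\phi_i\le\int_{[0,\infty)}e^{-\theta/\rho^{v_k}}\,dm_y(\theta)=\E\,m_y(\rho^{v_k}\xi).
\end{equation}
Fix $l$ and $\xi$, and put $\zeta_l=\ln(1+\Pi(f_l)\xi)$. Lemma \ref{L1}(a) gives $f_l(\rho^{v_k}\xi)\le v_k\ln\rho+\zeta_l$. For each of the at most $J$ nonzero values $r$ of $f_l$, put into $S$ the least grid point that is at least $(r-\zeta_l)/\ln\rho$, if one exists. When $r=f_l(\rho^{v_k}\xi)>0$, this point exists and is at most $v_k$. Hence
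\[
f_l(\rho^{v_k}\xi)\le\lfloor v_k\rfloor_S\ln\rho+\zeta_l\quad\text{for all }k.
\]
By \eqref{dual} and $\mu_1\le\sigma$, it follows that $\sum_k(\alpha_k/v_k)f_l(\rho^{v_k}\xi)\le\sigma(\ln\rho+\zeta_l)$. Jensen's inequality and \eqref{budget} give $\sum_lb_l\E\zeta_l\le\ln2$. Summing \eqref{prefix} with weights $\alpha_k/v_k$, we obtain
\[
\sum_i\mu_{k(i)}\phi_i\le\sigma(\ln\rho+\ln2+c)/c.
\]
Also $\sum_i\sqrt{\mu_{k(i)}}\ge Q\sum_kd_k\mu_k=Q$. By \eqref{age} and the Cauchy--Schwarz inequality,
\begin{equation}\label{low}
NA(y)\ge\sum_i\frac1{2\phi_i}\ge\frac{cQ^2}{2\sigma(\ln\rho+\ln2+c)}.
\end{equation}
By Theorem \ref{T1}, the same bound holds for $N\Delta_J^*$.

\emph{Step 4: Depth $\infty$.} A client of class $k$ stays idle until its age reaches
\[
a_k=\Big\lceil\frac{e^\delta cN_k}{(1-\delta)d_k\ln\rho}\Big\rceil,
\]
and then uses the threshold $\delta\rho^{v_k}$ until it succeeds. Each attempt succeeds with probability $e^{-\delta}$. Let $y$ be the resulting stationary plan. The attempt rate of the client is $e^\delta/(a_k-1+e^\delta)\le e^\delta/a_k$, so class $k$ contributes at most $(1-\delta)d_k\ln\rho$ to $c\,m_y$. Hence $c\,m_y(\theta)$ vanishes for $\theta<\delta\rho$, and is at most $(1-\delta)\ln(\theta/\delta)$ elsewhere. For large $M$,
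\[
\Pi(c\,m_y)\le\int_{\delta\rho}^\infty(\theta/\delta)^{1-\delta}\theta^{-2}\,d\theta=\rho^{-\delta}/\delta^2\le1.
\]
So $y$ is feasible at depth $\infty$. Its thresholds increase with the mean SNR, and the policy of Lemma \ref{L2}, realized as in Lemma \ref{L1}(b), decodes farther clients first.

Now let $Q\to\infty$ with everything else fixed. A cycle of a class-$k$ client lasts $a_k-1$ slots plus a geometric time whose law does not depend on $Q$. Thus $A_i\sim a_k/2$, and
\begin{equation}\label{high}
NA(y)\sim\sum_k\frac{N_ka_k}2\sim\frac{e^\delta cQ^2}{2(1-\delta)\ln\rho}.
\end{equation}
Combining \eqref{value}, \eqref{low}, \eqref{high} and Theorem \ref{T1} gives
\[
\liminf_{Q\to\infty}\frac{\Delta_J^*}{\Delta_\infty^*}\ge\frac{(1-\delta)e^{-\delta}}{(1+\delta)(1+5\delta)}\cdot\frac{\ln\rho}{\ln\rho+\ln2+c}\cdot\Gamma_J(\lambda).
\]
Choosing $\delta$ small in terms of $\epsilon$, and then $M$ large, proves both bounds.

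\section{Proof of Theorem \ref{T4}}\label{A7}
(a) In every slot, $cn\in\C_\infty$ has its nonzero values in $[c,Kc]$. Lemma \ref{L4} gives $(c/T)n\in\C_J$, and Lemma \ref{L1}(b) applies with packet size $c/T$.

(b) If $\theta$ is the $k$-th smallest threshold in a slot, then $kc\le\ln(1+\theta)$ by Lemma \ref{L1}. That packet can therefore be sent alone on a fraction $1/k$ of the band, with the same threshold and power density $(e^{kc}-1)/\theta\le1$.

Pack the fractions $1,\frac12,\dots,\frac1K$ in this order into unit bins, opening a new bin whenever the next fraction does not fit. Let $P$ be the number of bins. Since $\sum_{k=j}^{2j-1}1/k\le1$, the starting index at least doubles from one bin to the next. The first bin is full, and bin $j$ wastes less than $2^{-j}$ for $2\le j<P$. Hence $P\le\sum_{k\le K}1/k+3/2\le\ln K+5/2$.

Replace each slot of $\pi$ by a round of $P$ slots, one for each bin, and apply an independent uniform cyclic shift to their order. The outcomes of the rounds have the same law as the outcomes of the slots of $\pi$, whatever the shifts are. Let $\Delta_i^\pi(s)$ be the age in this copy of $\pi$. Let $o$ be the position, within its round, of client $i$'s last delivery before round $s$. If there was none, draw $o$ uniformly. In either case $o$ is uniform on $\{1,\dots,P\}$. In the $j$-th slot of round $s$, the true age is at most
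\[
P(\Delta_i^\pi(s)-1)+(P+1-o)+(j-1).
\]
Taking expectations and averaging over $j$ gives $P\,\E\Delta_i^\pi(s)$. The resulting policy has depth one and AoI at most $P\bar\Delta(\pi)$.

\end{document}
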